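\documentclass[10pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{\scshape \mdseries Theorem}[section]
\newtheorem{lemma}[theorem]{\scshape \mdseries Lemma}
\newtheorem{coro}[theorem]{\scshape \mdseries Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\bf A Short Proof of the Restricted Isometry Property\\ for Symmetric Toeplitz Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract}\ Structured measurement matrices need little randomness, but the dependence among their entries complicates their analysis.
A theorem of Huang, Fan and Zhu states that a random $k\times n$ partial symmetric Toeplitz matrix has the restricted isometry property of order $3m$ with probability at least $1-e^{-c_2k/m^2}$ once $k>c_1m^3\ln(n/m)$.
We give a self-contained proof of about one page, in which all the dependence is handled by H\"older's inequality.
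It needs no graph coloring, splitting into independent parts, decoupling or covering argument, and it quotes no concentration theorem.
The same proof works under the weaker condition $k\ge c_1m^2\ln n$ and for any fixed choice of rows.

\vspace{2mm}
\noindent
{\bf Keywords:} Compressed sensing; restricted isometry property; symmetric Toeplitz matrix; H\"older's inequality

\section{Introduction}

The aim of compressed sensing is to determine a vector $x\in\mathbb{R}^n$ from $y=Ax$, where the {\it measurement matrix} $A$ has $k\ll n$ rows and $x$ is {\it $m$-sparse}, that is, has at most $m$ nonzero coordinates.
One says that $A$ has the {\it restricted isometry property} (RIP) {\it of order $s$ with constant $\delta$} if
$$(1-\delta)\|x\|_2^2\le\|Ax\|_2^2\le(1+\delta)\|x\|_2^2\quad\mbox{for all $s$-sparse }x\in\mathbb{R}^n.\eqno(1.1)$$
Cand\`es \cite{can} showed that if this holds with $s=2m$ and $\delta<\sqrt2-1$, then each $m$-sparse $x$ is the unique solution of
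$$\min\|z\|_1\mbox{~~subject to~~}Az=Ax.\eqno(1.2)$$
In particular, RIP of order $3m$ with $\delta<1/3$ guarantees recovery.

Huang, Fan and Zhu \cite{hfz} proposed the {\it partial symmetric Toeplitz matrix}
$$A_{ij}=a_{n-|i-j|},\qquad 1\le i\le k,\quad 1\le j\le n,\eqno(1.3)$$
where $k\le n$ and $a_1,\ldots,a_n$ are independent, with one of the three distributions
$$\mathcal{N}(0,1/k);\qquad
\pm\sqrt{1/k}\mbox{ with probability $\frac12$ each};$$
$$\pm\sqrt{3/k}\mbox{ with probability $\frac16$ each, and $0$ with probability $\frac23$}.\eqno(1.4)$$
Their main result \cite[Theorem 2.2]{hfz} is that for each $\delta\in(0,1/3)$ there are $c_1,c_2>0$, depending only on $\delta$, such that for $k>c_1m^3\ln(n/m)$ the matrix $A$ has RIP of order $3m$ with constant $\delta$ with probability at least $1-e^{-c_2k/m^2}$.
Their argument follows that of Bajwa, Haupt, Raz, Wright and Nowak \cite{baj} for ordinary Toeplitz matrices.
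It colors a dependency graph on the rows by the Hajnal-Szemer\'edi theorem, and applies to each color class the estimate of \cite{bar} for matrices with independent entries, which in turn rests on a concentration inequality and a covering of the sphere.

We know of no other published proof for the matrix (1.3), but several methods are available for ordinary Toeplitz and circulant matrices.
The simplest, and the closest to ours, is due to Haupt, Bajwa, Raz and Nowak \cite{hau}.
They obtain RIP from $O(m^2\ln n)$ rows by estimating the entries of the Gram matrix and applying Gershgorin's theorem.
Diagonal and off-diagonal entries are treated separately, each off-diagonal entry is split into sums of independent terms, and different tail bounds are used for bounded and for Gaussian variables.
For (1.3) the splitting would have to be redone, since the symmetry creates new dependences, even in the diagonal entries.
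Rauhut \cite{rau} estimates the Gram entries for random signs by decoupling and Khintchine's inequality.
One could also quote the Hanson-Wright inequality, but this moves the work into its proof, which in \cite{rv} uses Bernstein's inequality, decoupling and a reduction to Gaussian variables.
Krahmer, Mendelson and Rauhut \cite{kmr} reach a number of rows nearly linear in $m$ for circulant matrices, by a much deeper chaining argument.

In this paper we show that there is no need to look for independent parts.
An inner product of two columns of (1.3) is a sum of $k$ terms, and each $a_t$ enters at most four of them.
By H\"older's inequality, this count alone lets us estimate the exponential moment of the sum one term at a time.
A single calculation then covers the diagonal and off-diagonal entries, both tails and all three distributions.

The form of H\"older's inequality that we use is due to Finner \cite{fin}.
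Its use for tail bounds on sums of bounded variables is known; see \cite[Theorems 2.1 and 2.8]{prw} and the work of Ramon, Wang and Guo cited there, and see \cite{glss} for an entropy version.
The passage from Gram entries to RIP is the standard one, as in \cite{hau,rau}.
Our contribution is the short proof obtained by combining these two ideas.

\section{Main Result}

We use only the following two properties of the pattern (1.3).
\begin{itemize}
\item[(P1)] {\it Each variable occurs at most twice in each column.} Indeed, for given $j$ and $d$ the equation $|i-j|=d$ has at most two solutions $i$.
\item[(P2)] {\it Two different columns hold the same variable in at most one row.} Indeed, if $j\ne l$, then $|i-j|=|i-l|$ forces $i=(j+l)/2$.
\end{itemize}
About the distribution we use only that
$$\E a_t=0,\qquad \E a_t^2=1/k,\qquad \E e^{ka_t^2/4}\le 3/2.\eqno(2.1)$$
For the distributions in (1.4), the last expectation equals $\sqrt2$, $e^{1/4}$ and $(2+e^{3/4})/3$ respectively, so (2.1) holds.

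We begin with the special case of Finner's inequality that we need, together with its usual proof.

\begin{lemma}
Let $F_1,\ldots,F_k$ be nonnegative integrable functions of independent random variables $a_1,\ldots,a_n$.
If each $a_t$ is an argument of at most four of these functions, then
$$\E\prod_{i=1}^kF_i^{1/4}\le\prod_{i=1}^k(\E F_i)^{1/4}.$$
\end{lemma}

{\it Proof.} Let $\E_1$ denote integration over $a_1$ alone.
Take the factors not involving $a_1$ outside $\E_1$, and apply H\"older's inequality for four functions to the others, adding factors equal to $1$ if there are fewer than four. This gives
$$\E_1\prod_{i=1}^kF_i^{1/4}\le\prod_{i=1}^k(\E_1F_i)^{1/4}.$$
The functions $\E_1F_i$ have acquired no new arguments, so they satisfy the hypothesis again.
Repeating the step for $a_2,\ldots,a_n$ proves the lemma.\hfill$\blacksquare$

\begin{theorem}
Let $m\ge1$, $n\ge2m$ and $\delta\in(0,1)$, and put $c_1=10800/\delta^2$ and $c_2=\delta^2/3600$.
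Let $A$ be the matrix (1.3), where $a_1,\ldots,a_n$ are independent and satisfy (2.1).
If $k\ge c_1m^2\ln n$, and in particular if $k>c_1m^3\ln(n/m)$, then $A$ has RIP of order $3m$ with constant $\delta$ with probability at least
$$1-e^{-c_2k/m^2}.$$
\end{theorem}

{\it Proof.} The second condition on $k$ implies the first, because $(n/m)^m\ge 2^{m-1}n/m\ge n$.
Put $G=A^{\mathsf T}A$ and $\theta=\delta/(15m)$. The first condition then reads $k\theta^2\ge48\ln n$.

Fix two column indices $j,l$, possibly equal, and a sign $\sigma=\pm1$. Let
$$X_i=\frac{\sigma k}{4}A_{ij}A_{il},\qquad S=\sum_{i=1}^k(X_i-\E X_i)=\frac{\sigma k}{4}(G_{jl}-\E G_{jl}).$$
Since $|X_i|$ is at most the average of $kA_{ij}^2/4$ and $kA_{il}^2/4$, convexity and (2.1) give $\E e^{|X_i|}\le3/2$.
As $0<\theta<1$, comparing power series gives $e^{\theta z}\le1+\theta z+\theta^2(e^{|z|}-1)$ for all real $z$. Hence
$$\E e^{\theta X_i}\le1+\theta\,\E X_i+\theta^2/2\le e^{\theta\,\E X_i+\theta^2/2}.$$
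Thus the functions $F_i=e^{\theta(X_i-\E X_i)}$ satisfy $\E F_i\le e^{\theta^2/2}$.
By (P1), each $a_t$ is an argument of at most four of them.
Markov's inequality and Lemma 2.1 now yield
$$\Pr(S\ge k\theta)\le e^{-k\theta^2/4}\,\E\prod_{i=1}^kF_i^{1/4}\le e^{-k\theta^2/4}\,e^{k\theta^2/8}=e^{-k\theta^2/8}.\eqno(2.2)$$

The number of triples $(j,l,\sigma)$ is $2n^2\le n^3\le e^{k\theta^2/16}$.
So by (2.2), outside an event of probability at most $e^{-k\theta^2/16}=e^{-c_2k/m^2}$, we have
$$|G_{jl}-\E G_{jl}|\le4\theta\quad\mbox{for all }j,l.\eqno(2.3)$$

Finally, $\E A_{ij}A_{il}$ equals $1/k$ if the two entries are the same variable, and $0$ otherwise.
Hence $\E G_{jj}=1$, while for $j\ne l$ property (P2) gives $0\le\E G_{jl}\le1/k\le\theta$, the last step because $k\theta\ge k\theta^2\ge1$.
When (2.3) holds, every entry of $G-I$ therefore has absolute value at most $5\theta$.
For every $3m$-sparse $x$, the Cauchy-Schwarz inequality then gives
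$$\bigl|\|Ax\|_2^2-\|x\|_2^2\bigr|=|x^{\mathsf T}(G-I)x|\le5\theta\|x\|_1^2\le15m\theta\|x\|_2^2=\delta\|x\|_2^2,$$
which is (1.1) with $s=3m$.\hfill$\blacksquare$

\vspace{3mm}
{\bf Remark 1.} Theorem 2.2 contains the whole of \cite[Theorem 2.2]{hfz}, where sets of $3m$ columns are selected and so $n\ge3m$.
Nothing is lost even if one allows $m<n<2m$: in that range $c_1m^3\ln(n/m)\ge c_1m^3/(m+1)>n\ge k$, so the hypothesis is never met.
We have not tried to optimize the constants.

\vspace{3mm}
{\bf Remark 2.} The proof of \cite[Lemma 2.1]{hfz} treats the rows in each color class as a matrix with independent entries.
However, a variable can be repeated within one row, as in $A_{21}=A_{23}=a_{n-1}$, and no partition of the rows removes this dependence.
In the proof above, (2.2) holds whether or not $A_{ij}$ and $A_{il}$ are the same variable, and such repetitions only contribute the term $1/k$ to $\E G_{jl}$.

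\vspace{3mm}
The proof did not use the number of underlying variables, nor any feature of their positions beyond (P1) and (P2). We have therefore also proved the following.

\begin{coro}
Theorem 2.2 holds for every $k\times n$ matrix filled with independent variables satisfying (2.1), repetitions being allowed, according to a fixed pattern with properties (P1) and (P2).
\end{coro}

The next statement includes Corollaries 2.3 and 2.4 of \cite{hfz}.

\begin{coro}
Theorem 2.2 holds for the matrix formed by any fixed set of $k$ rows of the $n\times n$ symmetric Toeplitz matrix $(a_{n-|i-j|})$, or of its left-shifted form $(a_{n-|n+1-i-j|})$.
\end{coro}

{\it Proof.} The second matrix is the first with its columns in reverse order.
Properties (P1) and (P2) are preserved when columns are permuted or rows are deleted.\hfill$\blacksquare$

\section{Applications}

Two applications are given in \cite{hfz}, following \cite{baj}. We record how they follow from Section 2.
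Throughout, $\delta<1/3$ and $k\ge c_1m^2\ln n$, and each conclusion holds for all signals simultaneously with probability at least $1-e^{-c_2k/m^2}$.

\subsection{System Identification}

Suppose a linear time-invariant system has the $m$-sparse impulse response $x_1,\ldots,x_n$ at delays $0,\ldots,n-1$.
Feed it the symmetric input $u[t]=a_{n-|t-n+1|}$, $0\le t\le2n-2$.
For $1\le i\le n$, the output at time $n-2+i$ is $\sum_ja_{n-|i-j|}x_j$.
By Corollary 2.4, any $k$ of these outputs, chosen in advance, determine $x$ through (1.2).

\subsection{Beyond Sparse Signals}

Suppose $x$ is piecewise constant with at most $m$ pieces, and let $Dx=(x_1,x_2-x_1,\ldots,x_n-x_{n-1})^{\mathsf T}$.
Then $Dx$ is $m$-sparse. By Theorem 2.2, the program (1.2) recovers $Dx$ from the $k$ measurements $ADx$, and taking partial sums returns $x$.

\section{Conclusion}

The restricted isometry theorem for symmetric Toeplitz matrices follows from two counts: a variable occurs at most twice in a column, and two columns hold the same variable in at most one row.
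H\"older's inequality turns the first count into concentration of the Gram matrix about its mean, and the second shows that this mean is close to the identity.
No further information about the dependence among the entries is needed.

\end{document}
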